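\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Online Optimal Control with Simulated Predictions:\\ A Polynomial Algorithm and a Fundamental Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online control when the costs are random, arbitrarily correlated over time, and predictable only through a simulator. The benchmark is the best causal policy. General-purpose methods for such problems need a number of simulator calls that is exponential in the horizon or in the inverse accuracy. We show that polynomially many calls suffice for chains of integrators with smooth strongly convex control costs and arbitrary convex output costs, including hard constraints. This class contains smoothed online convex optimization with quadratic switching costs. Our algorithm, Receding Horizon Multiscale Control (RHMC), has expected cost at most $1+\epsilon$ times the optimum. At each step it uses $\mathrm{poly}(T/\epsilon)$ simulator calls and solves convex programs of polynomial total size, where $T$ is an effective horizon. The number of calls does not depend on the dimension or on the random process. We also provide a fundamental limit. For marginally stable systems with convex costs on the whole state, a dimension-free polynomial guarantee exists if and only if the controllability index is one.
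\end{abstract}

\section{Introduction}

We consider an $N$-step control problem whose costs are generated by a random process. At time $t$ the agent makes an observation, learns two convex functions $f_t$ and $g_t$, and chooses an input $u_t$ of a known linear system. It pays $g_t(u_t)$ for the input and $f_t(z_t)$ for the resulting output $z_t$. The law of the observations is unknown. The agent has a \emph{simulator}, which extends a given history by one random observation. Forecasts of loads, prices and traffic often come in this form. We ask how many simulator calls are needed to do nearly as well as the best causal policy that knows the law.

In online optimization and control, predictions are usually modeled by a window of exactly known costs. For smooth strongly convex costs, the dynamic regret then decays exponentially in the length of the window \cite{LQL,LCL}. Without predictions, the optimal competitive ratio for quadratic switching costs and $\mu_f$-strongly convex $f_t$ grows like $\mu_f^{-1/2}$ as $\mu_f\to0$ \cite{GLSW}. Li, Chen and Li \cite{LCL} list random predictions and constraints among their open directions. Noisy predictions are treated in \cite{CAWBA,LL}, where the regret against the optimum in hindsight is bounded in terms of the noise. Such bounds do not show how to approach the best causal policy. That policy is explicit in the linear quadratic case \cite{Yu}, but not for general convex costs.

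In stochastic programming, the best causal policy is the standard benchmark, but the guarantees are exponential. Sampled scenario trees \cite{SN}, sparse sampling \cite{KMN} and dynamic stochastic approximation \cite{LZ} use a number of samples exponential in $N$. The closest results are those of Zhang and Jaillet \cite{ZJ} and of Cetin, Chen and Goldberg \cite{CCG}, who run a stochastic gradient method on the whole policy and evaluate it only where needed. For Lipschitz costs on bounded sets, \cite{ZJ} reaches additive error $O(\epsilon N)$ with $O(N\min\{e^{C/\epsilon^2},(C/\epsilon)^{2N}\})$ oracle calls. For packing problems, \cite{CCG} uses $\exp(\mathrm{poly}(1/\epsilon))$ work per decision. In both, the work grows exponentially with the number of gradient iterations.

In this paper we design receding horizon multiscale control (RHMC) and prove that it removes both exponentials (Theorem~\ref{thm:main}). The system is a chain of $p$ integrators, $g_t$ has condition number $\kappa$, and $f_t$ is any nonnegative closed convex function. RHMC is within a factor $1+\epsilon$ of the best causal policy and uses at most $(2T/\epsilon)^{c(p,\kappa)}$ simulator calls per step. Here $T\le N$, and $T$ is bounded independently of $N$ when the $f_t$ are strongly convex. We need no smoothness, Lipschitz bound or bounded domain for $f_t$, and no mixing or Markov property. To our knowledge, no polynomial bound was known even for $p=1$ and $g_t(u)=\frac12|u|^2$. We also show that the controllability index marks the boundary when $f_t$ depends on the whole state. For marginally stable systems of index one the guarantee persists. For every system of index at least two, exponentially many calls are needed for any finite approximation ratio. The exponent $c(p,\kappa)$ is large, so this is a complexity result, and we make no claim of practical efficiency.

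Our design starts from two ideas of \cite{LCL}: eliminating the dynamics through the variable $z_t$, and running an iteration for the complete problem locally. Lazy evaluation on a scenario tree is taken from \cite{ZJ,CCG}. The multiscale representation adapts multilevel preconditioners \cite{BPX} and the partition of unity method \cite{MB}, and its deterministic estimates are discrete versions of classical square function bounds \cite{Dor}. We also use the replace-one stability argument \cite{BE,SSSS} and multilevel Picard estimators \cite{Giles,EHJK}. Three steps are new. The representation respects causality and arbitrary convex costs. A constant number of samples per scale suffices. Finally, the samples can be shared so that a further iteration multiplies the work only by a constant.

Two other recent results avoid an exponential dependence on the horizon in different models. Lecl\`ere \cite{Lec} does so for stochastic dual dynamic programming, with stagewise independent noise and a bound exponential in the state dimension. \c{S}en, Hu and Kuhn \cite{SHK} obtain scenario complexity $O(\epsilon^{-2})$ for nested compositional problems under regularity conditions.

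\nbf{Notations.}
The Euclidean norm is $|\cdot|$. For a sequence $e$, let $\Delta e_t=e_t-e_{t-1}$ and $\Delta_he_t=e_t-e_{t-h}$. The constants $c_0,\dots,c_4\ge1$, and those hidden by $\lesssim$ and $O(1)$, depend only on $p$.

\section{Problem formulation and preliminaries}

Let $\omega_1,\dots,\omega_N$ be random observations with any joint law. They take finitely many values, and no bound will depend on how many. A \emph{history} is a sequence $\nu=(\omega_1,\dots,\omega_t)$ of positive probability. Its prefix of length $s$ is $\nu|_s$, which is empty for $s\le0$. The costs $f_t,g_t$ are functions of the history at time $t$. Since $\omega_t$ may reveal later costs, the model includes lookahead windows. We write $\E$ for expectation over the observations and $\E_t$ for its conditional version given the history at time $t$.

A \emph{policy} $z$ assigns a vector $z_t\in\R^m$ to every history of length $t\in[1,N]$. We set $z_t=0$ for $t\le0$. The optimal control problem is
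\begin{equation}\label{eq:problem}
J^*=\min_{z}\ J(z),\qquad J(z)=\E\sum_{t=1}^N\big[f_t(z_t)+g_t(u_t)\big],\qquad u_t=\Delta^pz_t .
\end{equation}
With state $(z_{t-p+1},\dots,z_t)$, this is a chain of $p$ integrators, and its controllability index is $p$. Other systems are treated in Section~\ref{sec:limit}.

The online problem proceeds as follows. At each time $t=1,\dots,N$:
\begin{itemize}
\item the agent observes $\omega_t$ and learns $f_t,g_t$;
\item the agent may call the simulator at any history that it has observed or simulated, and each call returns an independent draw of the next observation, together with its costs;
\item the agent applies $u_t$ and pays $f_t(z_t)+g_t(u_t)$.
\end{itemize}
We write $\EE$ for expectation over the draws made by an algorithm $\A$, and $J(\A)$ for its cost averaged over both the draws and the observations. Its performance is measured by
\[
\mathrm{Regret}(\A)=J(\A)-J^*.
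\]
This is the expected dynamic regret of $\A$ minus the smallest expected dynamic regret of any causal policy.

\begin{example}[Smoothed online optimization and path tracking]
For $p=1$ and $g_t(u)=\frac12|u|^2$, the stage cost is $f_t(z_t)+\frac12|z_t-z_{t-1}|^2$, as in \cite{LQL,GLSW}. For $p=2$, $z_t$ is a position and $u_t$ an acceleration, and $f_t$ may combine a tracking loss with the indicator of a random convex corridor.
\end{example}

\nbf{Assumptions and useful concepts.}

\begin{assumption}\label{ass:cost}
Each $f_t:\R^m\to[0,\infty]$ is proper, closed and $\mu_f$-strongly convex, where $\mu_f=0$ is allowed. Each $g_t:\R^m\to[0,\infty)$ is $\mu_g$-strongly convex and $l_g$-smooth, with $\mu_g>0$. We write $\kappa=l_g/\mu_g$.
\end{assumption}

\begin{assumption}\label{ass:coin}
Given any history, each value of the next observation has probability at most $1/2$.
\end{assumption}

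Assumption~\ref{ass:coin} loses no generality. The agent can append its own fair coin to each real or simulated observation. This does not change $J^*$, because averaging a policy over the coins does not increase its cost.

Policies form a Euclidean space with $\langle e,e'\rangle=\E\sum_{t=1}^N e_t^\top e'_t$ and norm $\|\cdot\|$. The function $J$ is proper, closed and $\mu_g$-strongly convex in the norm
\[
\|e\|_J^2=\|\Delta^pe\|^2+(\mu_f/\mu_g)\|e\|^2,
\]
so it has a unique minimizer $z^*$.

\begin{definition}[Effective horizon]
Let $T=\min\{N,\lceil(\mu_g/\mu_f)^{1/(2p)}\rceil\}$, with $T=N$ if $\mu_f=0$. Let $H=2^S$ be the least power of two larger than $T$. Then either $H>N$ or $H^{-2p}\le\mu_f/\mu_g$.
\end{definition}

\section{Online control algorithm: receding horizon multiscale control}

We first represent a correction to a policy by plans that are revised on $S+1$ time scales. We then compute the plans from sampled trees, and repeat the correction.

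\subsection{Problem transformation}

For $0\le j\le S$, $h=2^j$ and $\tau\in h\Z$, the pair $v=(j,\tau)$ is a \emph{block} of level $j$. Its interval and its decision time are
\[
I_v=[\tau,\ \tau+(p+1)(h-1)],\qquad s_v=\tau-h+1 .
\]
If $j\ge1$, its \emph{children} are $v'=(j-1,\tau+ih/2)$ for $0\le i\le p+1$, with weights $\alpha_{vv'}=2^{-p}\binom{p+1}{i}$. We write $v\to v'$. Then $I_{v'}\subseteq I_v$ and $s_v\le s_{v'}$. The weights of the children of a block sum to $2$, and the weights of the parents of a block sum to $1$.

Let $\phi_v(t)$ be the sum, over all chains of children from $v$ to $(0,t)$, of the product of the weights. This is a discrete B-spline, and it is positive exactly on $I_v$. Unless stated otherwise, we keep only blocks whose interval meets $[1-p,N]$. All parents of a kept block are kept.

A \emph{plan} is an $\R^m$-valued polynomial $X(t)$ of degree at most $p$. Block $v$ measures plans in the Euclidean norm
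\[
\|X\|_v^2=h^{1-2p}\sum_{i=0}^p|X(\tau-ih)|^2 .
\]

\begin{lemma}\label{lem:transform}
The blocks have the following properties.
\begin{enumerate}
\item[i)] $\|X\|_{v'}\le c_0\|X\|_v$ whenever $v\to v'$.
\item[ii)] For any plans $w_v$, the sequence $d_t=\sum_v\phi_v(t)w_v(t)$ satisfies $\sum_{t\in\Z}|\Delta^pd_t|^2\le c_1\sum_v\|w_v\|_v^2$.
\item[iii)] For any policy $e$ there are plans $Y_v$, each a function of the history at time $s_v$, such that $Y_{(0,t)}(t)=e_t$ and
\[
\E\Big[\sum_{v\text{ of level }S}\|Y_v\|_v^2+\sum_{v\to v'}\alpha_{vv'}\|Y_{v'}-Y_v\|_{v'}^2\Big]\le c_2\|e\|_J^2 .
\]
\end{enumerate}
\end{lemma}

Property iii) says that any causal policy can be reached by revising the plan for each time $t$ only $S+1$ times, at geometrically shrinking distances from $t$. Property ii) says that the size of the revisions controls the input energy. Neither constant depends on $S$.

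\subsection{Online algorithm design: RHMC}

Fix $L>0$ and an integer $b$. Suppose that each history of length $t\in[1,N]$ carries a proper closed convex loss $\psi_t$ on $\R^m$. For $t\le0$, let $\psi_t$ be the indicator of $\{0\}$.

\begin{definition}[Sampled program]\label{def:program}
For a block $v$ and a history $\nu$ at time $s_v$, a sampled program is the random function
\begin{equation}\label{eq:V}
V(Z)=\min_X\ \tfrac L2\|X-Z\|_v^2+U(X).
\end{equation}
If $v=(0,t)$, then $U(X)=\psi_t(X(t))$, with the loss taken at $\nu$. Otherwise $U=\frac1b\sum_{i=1}^b\Psi_i$ with independent $\Psi_i$. To draw $\Psi_i$, simulate one continuation $\nu'$ of $\nu$ up to the last decision time of a child of $v$. For each child $v'$, draw a fresh sampled program $V'_{v'}$ at $(v',\nu'|_{s_{v'}})$. Put $\Psi_i=\sum_{v'}\alpha_{vv'}V'_{v'}$.
\end{definition}

When unfolded, \eqref{eq:V} is a single convex program on a tree. It has one plan at each node, a quadratic term on each edge and one loss at each leaf. At level $j$ it has at most $((p+2)b)^j$ leaves.

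A \emph{pass} uses one independent sampled program for each pair $(v,\nu)$. Along a sequence of observations, let $V_v$ be the program for $v$ and the history at time $s_v$. Working from level $S$ down to level $0$, set
\begin{equation}\label{eq:pass}
Z_{v}=\sum_{a\to v}\alpha_{av}X_a,\qquad X_v=\text{the minimizer in }V_v(Z_v),\qquad w_v=X_v-Z_v,
\end{equation}
where $Z_v=0$ at level $S$. The output is $d_t=X_{(0,t)}(t)$. Unrolling \eqref{eq:pass} gives $d_t=\sum_v\phi_v(t)w_v(t)$ for $1-p\le t\le N$, and $d_t=0$ for $1-p\le t\le0$. Since $s_v\le t$ whenever $t\in I_v$, the output is a policy.

\begin{lemma}\label{lem:pass}
If $b\ge32c_0^2$, then for every policy $e$,
\[
\EE\,\E\Big[\sum_{t=1}^N\psi_t(d_t)+\frac L4\sum_v\|w_v\|_v^2\Big]\le\E\sum_{t=1}^N\psi_t(e_t)+\frac{c_2L}2\|e\|_J^2 .
\]
\end{lemma}

The sampling error at one level is charged to the revisions at the next level. Thus the errors do not compound, and $b$ can be a constant.

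RHMC applies passes to $f_t$ plus a linearization of the control cost. For an iterate $z^k$, define
\[
\lambda^k_t=\nabla g_t(\Delta^pz^k_t),\qquad \pi^k_t=\sum_{i=0}^p(-1)^i\binom pi\lambda^k_{t+i},
\]
with $\lambda^k_t=0$ for $t>N$ and $\lambda^{-1}=\pi^{-1}=0$. The gradient of the expected control cost at $z^k$ is the policy $y^k_t=\E_t\pi^k_t$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1: Receding Horizon Multiscale Control (RHMC)}\\[2pt]
\textbf{Inputs:} $K,L,b,b'$, and an oracle $\varphi$ that computes $z^0_t$ from the costs up to time $t$.\\
\textbf{For} $k=0,\dots,K-1$, with fresh independent draws:
\begin{itemize}
\item[] \textit{Step 1:} at a history $\nu$ of length $t$, let $\hat y^k_t$ be the sum over $j=0,\dots,k$ of the average of $\pi^j_t-\pi^{j-1}_t$ over $b'2^{k-j}$ continuations of $\nu$ to time $\min\{t+p,N\}$.
\item[] \textit{Step 2:} let $d$ be the output of a pass with losses $\psi_t(\cdot)=f_t(z^k_t+\cdot)+(\hat y^k_t)^\top(\cdot)$.
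\item[] \textit{Step 3:} set $z^{k+1}=z^k+d$.
\end{itemize}
\textbf{At time $t$:} evaluate $z^K_t$ at the observed history and apply $u_t=\Delta^pz^K_t$.
\end{minipage}}
\medskip

Steps 1--3 define the iterates at all histories, but they are evaluated lazily. To obtain $z^K_t$, the agent recursively computes only the quantities on which it depends. Each draw is made when first needed, and all draws and computed values are stored for reuse. This gives the same law as making all draws in advance.

\section{Regret upper bounds}

The \emph{work} at time $t$ is the number of simulator calls, gradient evaluations and calls to $\varphi$, plus the total number of nodes in the programs \eqref{eq:V} that are solved. As is usual for model predictive control, we treat these explicit convex programs as solved exactly.

\begin{theorem}\label{thm:rate}
Let $c_3=4^p\sum_{r\ge0}2^{-r}\binom{r+p-1}{p-1}^2$ and $\gamma=1/(8c_1c_2\kappa)$. Take $L=4c_1l_g$, $b=\lceil32c_0^2\rceil$ and $b'=\lceil36c_3\kappa/\gamma\rceil$. For any oracle $\varphi$ and any $K\ge1$,
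\[
\mathrm{Regret}(RHMC)\le(1-\gamma/2)^KR_0,\qquad R_0=4c_1c_2l_g\|z^0-z^*\|_J^2+\|\lambda^0\|^2/l_g .
\]
The work at each time is at most $\big(H\,(b')^K\big)^{c_4}$.
\end{theorem}

The rate $\gamma$ does not depend on the horizon or on $f_t$. The bound on the work is the other essential point. One pass evaluates the previous iterate at $\mathrm{poly}(H)$ histories, so a direct count would give $H^{O(K)}$. Most of those histories have the same long prefixes and therefore use the same coarse programs. As a result, the factor $\mathrm{poly}(H)$ is paid only once.

\nbf{An initialization method: follow the minimizers.}
If $T=N$, let $z^0$ be generated by the inputs $\xi_t=\arg\min g_t$. If $T<N$, let $z^0_t=\theta_t=\arg\min f_t$. This gives our main result.

\begin{theorem}[Polynomial approximation scheme]\label{thm:main}
There is a constant $c=c(p,\kappa)$ with the following property. For every $\epsilon\in(0,1]$, RHMC with this initialization and a suitable $K=O(\kappa\log(2\kappa T/\epsilon))$ satisfies
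\[
J(RHMC)\le(1+\epsilon)J^*,
\]
with work at most $(2T/\epsilon)^{c}$ at each time. This holds in every dimension $m$, for every law of the observations and all costs satisfying Assumption~\ref{ass:cost}.
\end{theorem}

Since the cost is finite, all hard constraints encoded in $f_t$ hold with probability one. For quadratic switching costs, $c$ is an absolute constant and $T=\min\{N,\lceil\mu_f^{-1/2}\rceil\}$.

\section{General state costs: an upper bound and a fundamental limit}\label{sec:limit}

We now consider a system $x_t=Ax_{t-1}+Bu_t$ with $x_0=0$ and stage cost $f_t(x_t)+g_t(u_t)$, under the same assumptions on the costs. As in \cite{LCL}, the system is in canonical form. That is, there is a set $\mathcal I=\{k_1<\dots<k_m\}$ of rows, containing the last row, such that
\[
x_t^{\mathcal I}=A(\mathcal I,:)x_{t-1}+u_t,\qquad x^i_t=x^{i+1}_{t-1}\quad(i\notin\mathcal I).
\]
The controllability index is $\max_i(k_i-k_{i-1})$, with $k_0=0$. It equals one exactly when $B=I$. The system is \emph{marginally stable} if $A^\top PA\preceq P$ for some $P\succ0$. Its \emph{$d$-fold replica} $(A\otimes I_d,B\otimes I_d)$ consists of $d$ copies, coupled only through the costs.

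\nbf{Regret upper bound.}

\begin{corollary}\label{cor:one}
Suppose the system is marginally stable and has controllability index one. For every $\epsilon\in(0,1]$, there is an online algorithm with $J(\A)\le(1+\epsilon)J^*$ and work at most $(2N/\epsilon)^c$ at each time. The exponent depends only on $\kappa$ and the condition number of $P$. In particular, it is the same for all replicas.
\end{corollary}

\nbf{Fundamental limit.}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any system in canonical form with controllability index $p\ge2$, and let $N\ge3$. There is $d\le16N^2$ such that the following holds for the $d$-fold replica with $g_t(u)=\frac12|u|^2$. Let $\A$ make fewer than $2^{\lfloor(N-1)/2\rfloor}$ simulator calls before its first decision. Then for every $\Lambda>0$ there is an instance with nonnegative closed convex state costs for which
\[
J(\A)\ge\Lambda,\qquad J^*\le\tfrac N2\big(1+\sqrt p\,\|A\|\big)^2 .
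\]
\end{theorem}

Hence, among marginally stable systems, a polynomial scheme valid for all replicas exists exactly when the controllability index is one. The bound also explains the restriction to output costs in Theorem~\ref{thm:main}. For the double integrator, convex costs on the position admit a polynomial scheme, while convex costs on position and velocity do not.

\section{Conclusion}

We have shown that a simulator can be turned into a nearly optimal causal controller with polynomially many calls, for integrator chains with well-conditioned control costs and arbitrary convex output costs. For marginally stable systems with costs on the whole state, the controllability index separates the polynomial case from the exponential one. Several questions remain. The best exponent in Theorem~\ref{thm:main} is unknown. We have not analyzed inexact solutions of the sampled programs, unstable systems of index one, or costs revealed only after the action.

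\begin{thebibliography}{99}\small
\bibitem{LQL} Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780.
\bibitem{LCL} Y. Li, X. Chen and N. Li. Online optimal control with linear dynamics and predictions: algorithms and regret analysis. NeurIPS, 2019.
\bibitem{GLSW} G. Goel, Y. Lin, H. Sun and A. Wierman. Beyond online balanced descent: an optimal algorithm for smoothed online optimization. NeurIPS, 2019.
\bibitem{CAWBA} N. Chen, A. Agarwal, A. Wierman, S. Barman and L. Andrew. Online convex optimization using predictions. SIGMETRICS, 2015.
\bibitem{LL} Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. NeurIPS, 2020.
\bibitem{Yu} C. Yu, G. Shi, S.-J. Chung, Y. Yue and A. Wierman. The power of predictions in online control. NeurIPS, 2020.
\bibitem{SN} A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}, Springer, 2005.
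\bibitem{KMN} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 2002.
\bibitem{LZ} G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. \emph{Math. Program.}, 2021.
\bibitem{ZJ} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
\bibitem{CCG} S. Cetin, Y. Chen and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
\bibitem{BPX} J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 1990.
\bibitem{MB} J. M. Melenk and I. Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.}, 1996.
\bibitem{Dor} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 1985.
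\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{EHJK} W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2021.
\bibitem{Lec} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
\bibitem{SHK} B. \c{S}en, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SzN} B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. \emph{Acta Sci. Math. (Szeged)}, 1953.
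\bibitem{Sha} A. Shamir. How to share a secret. \emph{Comm. ACM}, 1979.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendices~\ref{app:transform} and~\ref{app:pass} prove Lemmas~\ref{lem:transform} and~\ref{lem:pass}. Appendix~\ref{app:rate} proves the two parts of Theorem~\ref{thm:rate}. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:one}. Appendix~\ref{app:lower} proves the lower bound.

\section{Proof of Lemma~\ref{lem:transform}}\label{app:transform}

Rescale time by $t\mapsto(t-\tau)/h$. Property i) then compares finitely many norms on scalar polynomials of degree at most $p$. Summing over coordinates gives a constant independent of $m$.

For the other two properties we use the generating function
\begin{equation}\label{eq:gen}
\sum_t\phi_v(t)\,y^{t-\tau}=\prod_{i<j}2^{-p}\big(1+y^{2^i}\big)^{p+1}=h^{-p}\Big(\frac{1-y^h}{1-y}\Big)^{p+1}.
\end{equation}
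The coefficients of $(1+y+\dots+y^{h-1})^n$ sum to $h^n$, and for $n\ge1$ each is at most $h^{n-1}$. Multiplying \eqref{eq:gen} by $(1-y)^r$ therefore gives
\begin{equation}\label{eq:spline}
\max_t|\Delta^r\phi_v(t)|\le2^rh^{-r}\quad(r\le p),\qquad \sum_t|\Delta^r\phi_v(t)|\le2^rh^{1-r}\quad(r\le p+1).
\end{equation}

\begin{lemma}\label{lem:bessel}
Take finitely many blocks, not necessarily kept ones. Let $\chi_v:\Z\to\R^m$ be supported in $[\tau,\tau+(p+1)h]$, with $\max_t|\chi_v(t)|\le h^{1/2}a_v$ and $\sum_t|\Delta^2\chi_v(t)|\le h^{-1/2}a_v$. Then $\sum_t|\sum_v\Delta\chi_v(t)|^2\lesssim\sum_va_v^2$.
\end{lemma}

\begin{proof}
Let $\chi^j$ be the sum of $\chi_v$ over level $j$, and let $A_j^2$ be the sum of $a_v^2$ over that level. Fix $i\le j$. For $v$ of level $j$, let $M_v$ be the maximum of $|\chi^i|$ on $[\tau-1,\tau+(p+1)h+1]$. Summation by parts gives
\[
\Big|\sum_t\Delta\chi^j(t)^\top\Delta\chi^i(t)\Big|\le2^{-j/2}\sum_{v\text{ of level }j}a_vM_v .
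\]
Each point lies in $O(1)$ supports of level $i$, and each such support meets $O(1)$ of the intervals defining the $M_v$. Hence $\sum_vM_v^2\lesssim2^iA_i^2$, and the right side is $\lesssim2^{-(j-i)/2}A_iA_j$. Summing over $i\le j$ proves the lemma.
\end{proof}

\nbf{Property ii).}
By Lagrange interpolation, $|\Delta^rw_v(t)|\lesssim h^{p-r-1/2}\|w_v\|_v$ for $r\le p+1$ and $|t-\tau|\lesssim h$. By \eqref{eq:spline} and the Leibniz rule for differences, $\chi_v=\Delta^{p-1}(\phi_vw_v)$ satisfies the hypotheses of Lemma~\ref{lem:bessel} with $a_v\lesssim\|w_v\|_v$. The conclusion of that lemma is ii).

\nbf{Property iii).}
Let $\delta=\Delta^pe$, and extend $e$ beyond $N$ by setting $\delta_t=0$ for $t>N$. Let $\ell_v[e]$ be the plan that interpolates $e$ at $\tau,\tau-h,\dots,\tau-ph$. Define
\[
Y_v=\E_{s_v}\ell_v[e].
\]
Then $Y_{(0,t)}(t)=e_t$. With $e^{(r)}=(\E_r-\E_{r-1})e$, we have the orthogonal decomposition
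\begin{equation}\label{eq:split}
Y_{v'}-Y_v=\E_{s_v}\big(\ell_{v'}[e]-\ell_v[e]\big)+\sum_{s_v<r\le s_{v'}}\ell_{v'}[e^{(r)}].
\end{equation}
We bound the two kinds of terms and then level $S$. For $v\to v'$, write $v'=(j-1,\tau')$ and $h'=h/2$.

\emph{Step 1: interpolation terms.}
Apply Lemma~\ref{lem:bessel} to $\chi_v=h^{1/2}\phi_v\,\beta_v$ with arbitrary vectors $\beta_v$. By duality, every finitely supported sequence $\tilde\delta$ satisfies
\[
\sum_{\text{all }v}h\Big|\sum_t\Delta\phi_v(t)\tilde\delta_t\Big|^2\lesssim\sum_t|\tilde\delta_t|^2 .
\]
By \eqref{eq:gen}, $\Delta_h^{p+1}e_\tau=h^p\sum_t\Delta\phi_{(j,-\tau)}(t)\,\delta_{-t}$. Taking $\tilde\delta_t=\delta_{-t}$ gives
\begin{equation}\label{eq:square}
\sum_{j=0}^S\ \sum_{\tau\in h\Z}h^{1-2p}|\Delta_h^{p+1}e_\tau|^2\lesssim\sum_t|\delta_t|^2 .
\end{equation}
The plan $\ell_{v'}[e]-\ell_v[e]$ is a linear function of the values of $e$ on the grid $h'\Z\cap[\tau-ph,\tau']$. It vanishes when these values come from a polynomial of degree at most $p$, that is, when all $(p+1)$-th differences on the grid vanish. Its values at the interpolation points of $v'$ are therefore linear combinations of those differences, with coefficients independent of $h$. Each difference is used by $O(1)$ pairs $v\to v'$. By \eqref{eq:square} and Jensen's inequality, the first terms in \eqref{eq:split} contribute $\lesssim\|\delta\|^2$.

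\emph{Step 2: information terms.}
Fix $r$ and put $a_i=|\Delta^pe^{(r)}_{r+i-1}|$ for $i\ge1$. At each level there are $O(1)$ pairs with $s_v<r\le s_{v'}$, and they satisfy $r\le\tau'<r+(p+3)h'$. Since $e$ is causal, $e^{(r)}_t=0$ for $t<r$. Summing $p$ times gives
\[
|e^{(r)}_t|\lesssim(h')^{p-1}\sum_{i\le(p+3)h'}a_i\qquad(t\le\tau').
\]
Hence, with $h'$ ranging over powers of two, the contribution of $r$ is at most a constant times the expectation of
\[
\sum_{h'}\frac1{h'}\Big(\sum_{i\le(p+3)h'}a_i\Big)^2\lesssim\sum_{h'}\frac1{\sqrt{h'}}\sum_{i\le(p+3)h'}\sqrt i\,a_i^2\lesssim\sum_ia_i^2 .
\]
This is Hardy's inequality: the first step is Cauchy--Schwarz and the second sums a geometric series. The $\Delta^pe^{(r)}_t$ are the martingale differences of $\delta_t$, so the total over $r$ is $\lesssim\|\delta\|^2$.

\emph{Step 3: level $S$.}
If $H>N$, every kept block of level $S$ has $\tau\le0$, so $Y_v=0$. Otherwise, for $1\le r\le H$ we use
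\[
e_\tau=\Delta_r^pe_\tau-\sum_{i=1}^p(-1)^i\binom pie_{\tau-ir},\qquad |\Delta_r^pe_\tau|\le H^{p-1}\sum_{t=\tau-pH}^\tau|\delta_t| .
\]
Squaring and averaging over $r$ gives
\[
H^{1-2p}|e_\tau|^2\lesssim\sum_{t=\tau-pH}^\tau\big(|\delta_t|^2+H^{-2p}|e_t|^2\big).
\]
Sum over $\tau\in H\Z$ with $\tau\le N$, and use $H^{-2p}\le\mu_f/\mu_g$ and Jensen's inequality. Level $S$ contributes $\lesssim\|e\|_J^2$. \qed

\section{Proof of Lemma~\ref{lem:pass}}\label{app:pass}

Here $\E$ averages over both the observations and the draws of the pass. All these expectations are finite sums.

The function $V_v$ is a Moreau envelope. It is therefore finite, convex and $L$-smooth in $\|\cdot\|_v$, and $\|\nabla V_v(Z_v)\|_{v*}=L\|w_v\|_v$, where $\|\cdot\|_{v*}$ is the dual norm. Define
\[
Q_j=\E\sum_{v\text{ of level }j}V_v(Z_v),\qquad W_j=\E\sum_{v\text{ of level }j}\|w_v\|_v^2 .
\]

\nbf{Step 1: the sampled value is optimistic.}
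Take the plans $Y_v$ of Lemma~\ref{lem:transform} iii), and let $U_v$ be the function $U$ in the program $V_v$. For $v$ of positive level, put $\Psi_0=\sum_{v'}\alpha_{vv'}V_{v'}$, using the programs met along the real observations. Condition on the history at time $s_v$ and on all programs of levels higher than that of $v$. Then $Y_v$ and $Z_v$ are fixed, and $\Psi_0$ and the summands $\Psi_1,\dots,\Psi_b$ of $U_v$ are independent and identically distributed. Hence
\[
\E\,U_v(Y_v)=\E\,\Psi_0(Y_v)\le\sum_{v'}\alpha_{vv'}\,\E\Big[\tfrac L2\|Y_{v'}-Y_v\|_{v'}^2+U_{v'}(Y_{v'})\Big].
\]
At level $S$ we have $V_v(0)\le\frac L2\|Y_v\|_v^2+U_v(Y_v)$. Sum down the levels, using that the weights of the parents of a block sum to one. This gives
\begin{equation}\label{eq:opt}
Q_S\le\E\sum_{t=1}^N\psi_t(e_t)+\frac{c_2L}2\|e\|_J^2 .
\end{equation}

\nbf{Step 2: stability at one block.}
Let $v$ have positive level. Write $X=X_v$, and let $X'$ be the minimizer obtained when $\Psi_1$ is replaced by $\Psi_0$. Adding the strong convexity inequalities of the two objectives gives
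\[
bL\|X-X'\|_v^2\le\Psi_0(X)-\Psi_0(X')+\Psi_1(X')-\Psi_1(X).
\]
Let $\Gamma=\E[\Psi_0(X)-\Psi_0(X')]$. By exchangeability, the right side has mean $2\Gamma$, and $\E\,\Psi_0(X')=\E\,U_v(X)$. Convexity and Cauchy--Schwarz give
\[
0\le\Gamma\le\big(\E\|\nabla\Psi_0(X)\|_{v*}^2\big)^{1/2}\Big(\frac{2\Gamma}{bL}\Big)^{1/2},
\qquad\text{so}\qquad \Gamma\le\frac2{bL}\,\E\|\nabla\Psi_0(X)\|_{v*}^2 .
\]
By Lemma~\ref{lem:transform} i) and $\sum_{v'}\alpha_{vv'}\le2$,
\[
\|\nabla\Psi_0(X)\|_{v*}^2\le2c_0^2\sum_{v'}\alpha_{vv'}\|\nabla V_{v'}(X)\|_{v'*}^2 .
\]
Since $b\ge32c_0^2$ and $\E\,U_v(X)=\E\,\Psi_0(X)-\Gamma$, we obtain
\begin{equation}\label{eq:stab}
\E\,V_v(Z_v)\ge\frac L2\E\|w_v\|_v^2+\sum_{v'}\alpha_{vv'}\,\E\Big[V_{v'}(X_v)-\frac1{8L}\|\nabla V_{v'}(X_v)\|_{v'*}^2\Big].
\end{equation}

\nbf{Step 3: averaging the parents.}
Fix $v'$. For each parent $v$, let $D_v=\|\nabla V_{v'}(X_v)-\nabla V_{v'}(Z_{v'})\|_{v'*}$. A convex $L$-smooth function satisfies \cite[Theorem 2.1.5]{Nes}
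\[
V_{v'}(X_v)\ge V_{v'}(Z_{v'})+\nabla V_{v'}(Z_{v'})\cdot(X_v-Z_{v'})+\frac{D_v^2}{2L}.
\]
Also $\|\nabla V_{v'}(X_v)\|_{v'*}^2\le2D_v^2+2L^2\|w_{v'}\|_{v'}^2$. The linear terms cancel when we average over the parents, so
\[
\sum_v\alpha_{vv'}\Big[V_{v'}(X_v)-\frac1{8L}\|\nabla V_{v'}(X_v)\|_{v'*}^2\Big]\ge V_{v'}(Z_{v'})-\frac L4\|w_{v'}\|_{v'}^2 .
\]
Summing \eqref{eq:stab} over level $j$ now gives
\[
Q_j\ge\tfrac L2W_j+Q_{j-1}-\tfrac L4W_{j-1}.
\]
Finally $Q_0=\E\sum_t\psi_t(d_t)+\frac L2W_0$. Thus $Q_S\ge\E\sum_t\psi_t(d_t)+\frac L4\sum_jW_j$, and \eqref{eq:opt} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{The regret bound}

Write $J=F+G$, where $F$ is the expected output cost and $G$ is the expected control cost. For $k\ge1$ let $R_k=\EE J(z^k)-J^*$, and put $R_{-1}=0$.

\nbf{Step 1: the gradient error.}
Condition on the draws of the iterations before $k$, and let $\eta=\hat y^k-y^k$. Its values at different histories are independent and have mean zero. Adding the variances of the averages in Step 1 of Algorithm 1 gives
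\[
\EE\|\eta\|^2\le\frac{4^p}{b'}\sum_{j=0}^k2^{j-k}\|\lambda^j-\lambda^{j-1}\|^2 .
\]
Let $a_r=\binom{r+p-1}{p-1}$. Every policy $d$ satisfies $d_s=\sum_{t\le s}a_{s-t}\Delta^pd_t$. Therefore
\[
\langle\eta,d\rangle=\langle\bar\eta,\Delta^pd\rangle,\qquad \bar\eta_t=\sum_{s=t}^Na_{s-t}\E_t\eta_s .
\]
In the variance of $\bar\eta_t$, each conditional probability of a later history appears squared. By Assumption~\ref{ass:coin}, such a probability at time $s$ is at most $2^{t-s}$. Hence
\begin{equation}\label{eq:noise}
\EE\|\bar\eta\|^2\le\sum_{r\ge0}a_r^22^{-r}\,\EE\|\eta\|^2\le\frac{c_3}{b'}\sum_{j=0}^k2^{j-k}\|\lambda^j-\lambda^{j-1}\|^2 .
\end{equation}

\nbf{Step 2: one iteration.}
Let $d=z^{k+1}-z^k$. By smoothness of $g_t$ and Young's inequality,
\[
J(z^{k+1})\le G(z^k)+F(z^k+d)+\langle\hat y^k,d\rangle+l_g\|\Delta^pd\|^2+\frac{\|\bar\eta\|^2}{2l_g}.
\]
Lemma~\ref{lem:transform} ii) bounds $l_g\|\Delta^pd\|^2$ by $\frac L4\E\sum_v\|w_v\|_v^2$. Put $e=z^*-z^k$, and apply Lemma~\ref{lem:pass} to the policy $se$ with $s\in(0,1]$. Since $e$ does not depend on $\eta$, averaging over the draws of iteration $k$ gives
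\begin{equation}\label{eq:descent}
\EE J(z^{k+1})\le G(z^k)+s\langle y^k,e\rangle+F(z^k+se)+2c_1c_2l_gs^2\|e\|_J^2+\frac{\EE\|\bar\eta\|^2}{2l_g}.
\end{equation}

For $k=0$ take $s=1$. The first three terms on the right sum to at most $J^*$, and the fourth is at most $R_0/2\le(1-\gamma)R_0$.

For $k\ge1$ take $s=\gamma\le1/8$. By strong convexity, the first three terms sum to at most
\[
(1-\gamma)J(z^k)+\gamma J^*-\tfrac14\gamma\mu_g\|e\|_J^2 .
\]
The last term here cancels the fourth term of \eqref{eq:descent}, by the choice of $\gamma$.

\nbf{Step 3: induction.}
For all $j\ge0$ we have $\EE\|\Delta^p(z^j-z^*)\|^2\le2R_j/\mu_g$. Together with $\|\lambda^0\|^2\le l_gR_0$, this gives $\EE\|\lambda^j-\lambda^{j-1}\|^2\le4l_g\kappa(R_j+R_{j-1})$. By \eqref{eq:noise} and Step 2,
\[
R_{k+1}\le(1-\gamma)R_k+\frac{2c_3\kappa}{b'}\sum_{j=0}^k2^{j-k}(R_j+R_{j-1}).
\]
Let $\rho=1-\gamma/2\ge3/4$, and suppose $R_j\le\rho^jR_0$ for $j\le k$. The sum is then at most $9\rho^kR_0$. Since $18c_3\kappa/b'\le\gamma/2$, we get $R_{k+1}\le\rho^{k+1}R_0$. \qed

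\subsection{The bound on the work}

The argument holds for every outcome of the draws. An \emph{anchor} of a history $\nu$ of length $t\ge1$ is a pair $(v,\nu|_{s_v})$ with $t\in I_v$. A history has between $1$ and $p+1$ anchors at each level. Evaluating a pass at $\nu$ requires exactly the programs at its anchors.

For a set $\V$ of histories, let $n_j(\V)$ be the number of distinct anchors of level $j$. Put $\beta=(p+2)b$ and
\[
\Phi(\V)=\sum_{j=0}^S(2\beta)^jn_j(\V).
\]
This function is subadditive, and $|\V|=n_0(\V)\le\Phi(\V)$. The programs at the anchors of $\V$ have at most $2\Phi(\V)$ nodes in total.

Let $\sigma$ be the least integer with $2^\sigma\ge2p+3$.

\nbf{Fact.} \emph{Let $v$ have level $j\ge\sigma$, and let $a$ be a block of level at most $j-\sigma$. Suppose $t'\in I_v$, $t\in I_a$ and $|t-t'|\le(p+1)2^{j-\sigma}$. Then $s_v\le s_a$. Given $a$ and $j$, there are $O(1)$ such blocks $v$.}

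Indeed, $s_v\le t'-2^j+1$, whereas
\[
s_a\ge t-(p+2)(2^{j-\sigma}-1)\ge t'-(2p+3)2^{j-\sigma}+1 .
\]
Moreover, the left endpoints of $I_v$ and $I_a$ are within $O(2^j)$ of each other.

\begin{lemma}\label{lem:count}
Fix a pass. Let $\V'$ be the set of nonempty histories at the leaves of the programs at the anchors of $\V$. Then $\Phi(\V')\lesssim\Phi(\V)$.

For each history in $\V'$, choose at most $r$ nonempty histories obtained from it by adding or deleting at most $p$ final observations, where $r\ge1$. The resulting set $\V''$ satisfies $\Phi(\V'')\lesssim r\,\Phi(\V')$.
\end{lemma}

\begin{proof}
Fix $j$ and let $j_-=\max\{j-\sigma,0\}$. Consider an anchor $(v,\nu'|_{s_v})$ of level $j$ of some $\nu'\in\V'$. The history $\nu'$ is a leaf of the program at an anchor $(a,\nu|_{s_a})$ of some $\nu\in\V$. Let $i$ be the level of $a$.

Suppose $i\ge j_-$. The branch of the program leading to $\nu'$ passes through a node of level $j_-$, and the program has at most $\beta^{i-j_-}$ such nodes. The decision time of this node is at least $s_v$. For $j\ge\sigma$ this follows from the Fact with $t=t'$, and for $j<\sigma$ the node is the leaf itself. So the node determines $(v,\nu'|_{s_v})$ up to $O(1)$ choices of $v$.

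Suppose $i<j_-$. The lengths of $\nu$ and $\nu'$ both lie in $I_a$, so they differ by at most $(p+1)2^i$. The Fact gives $s_v\le s_a$, and hence $\nu'|_{s_v}=\nu|_{s_v}$. By the Fact again, any anchor of $\nu$ of level $j_-$ determines $(v,\nu|_{s_v})$ up to $O(1)$ choices.

The two cases give $n_j(\V')\lesssim\sum_{i\ge j_-}\beta^{i-j_-}n_i(\V)$. Therefore
\[
\Phi(\V')\lesssim\sum_in_i(\V)\sum_{j\le i+\sigma}(2\beta)^j\beta^{i-j+\sigma}\le2(2\beta)^\sigma\,\Phi(\V).
\]

For the second claim, if $j<\sigma$ we use $n_j(\V'')\le(p+1)r|\V'|$. Let $j\ge\sigma$, and let $\nu''\in\V''$ come from $\nu'\in\V'$. An anchor of $\nu''$ of level $j$ discards at least $2^j-1\ge p$ observations, so its history is a prefix of $\nu'$. The Fact then gives $n_j(\V'')\lesssim n_{j-\sigma}(\V')$. Summing over $j$ proves the claim.
\end{proof}

Now fix a time step, and let $\V_k$ be the set of histories at which $z^k$ is evaluated. The set $\V_K$ consists of the observed history, so $\Phi(\V_K)\lesssim(2\beta)^S$.

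Consider a leaf of a program of pass $k$. For each $i\le k$, its loss requires $z^i$ at $O(b'2^{k-i})$ histories, all of the kind allowed in Lemma~\ref{lem:count}. The value of $z^k$ in Step 3 of Algorithm 1 is among these, because of the anchors of level $0$. Hence, for a constant $C\ge2$ depending only on $p$,
\[
\Phi(\V_i)\le Cb'\sum_{k=i}^{K-1}2^{k-i}\,\Phi(\V_{k+1}).
\]
Since $2Cb'\ge4$, downward induction on $i$ gives $\Phi(\V_i)\le(2Cb')^{K-i}\Phi(\V_K)$.

The programs of pass $k$ have at most $2\Phi(\V_{k+1})$ nodes, and each program is solved once. Each inner node needs $O(H)$ simulator calls. Each leaf needs $O(b'2^k)$ simulator calls and gradient evaluations. Since $(2\beta)^S=H^{\log_2(2\beta)}$ and $H,b'\ge2$, the total is at most $(H(b')^K)^{c_4}$ for a suitable $c_4$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:one}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

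If $T=N$, we may set $\mu_f=0$. Then $\lambda^0=0$. Since $g_t(u)\ge\frac{\mu_g}2|u-\xi_t|^2$, we have $\|z^0-z^*\|_J^2\le2J^*/\mu_g$.

If $T<N$, then $\mu_g/\mu_f\le T^{2p}$ and $\|z^0-z^*\|^2\le2J^*/\mu_f$. Hence
\[
\|z^0-z^*\|_J^2\le\Big(4^p+\frac{\mu_f}{\mu_g}\Big)\frac{2J^*}{\mu_f}\lesssim\frac{T^{2p}J^*}{\mu_g}.
\]
Since $|\nabla g_t|^2\le2l_gg_t$, we also have $\|\lambda^0\|^2\le4l_gJ^*+2l_g^2\|z^0-z^*\|_J^2$.

In both cases $R_0\le C\kappa T^{2p}J^*$ for some $C=C(p)\ge2$. Take $K=\lceil(2/\gamma)\ln(C\kappa T^{2p}/\epsilon)\rceil$ in Theorem~\ref{thm:rate}. The regret is at most $\epsilon J^*$. Since $H\le2T$ and $b'$ depends only on $p$ and $\kappa$, the work is at most $(2T/\epsilon)^{c(p,\kappa)}$. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

Here $B=I$. Replace $x,u$ by $P^{1/2}x,P^{1/2}u$. Then $\|A\|\le1$, and $\kappa$ grows by at most the condition number of $P$. We reduce to a single integrator by a dilation, in the manner of \cite{SzN}.

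Let $n$ be the state dimension. Consider the symmetric block matrix whose $(t,s)$ block is $A^{t-s}$ for $1\le s\le t\le N$. It is the covariance of a stationary Gaussian autoregression with matrix $A$ and noise covariance $I-AA^\top$. So it is positive semidefinite, and there are $C_t\in\R^{n\times nN}$ with $C_tC_s^\top=A^{t-s}$ for $s\le t$.

Let $\mathcal K_t$ be the sum of the ranges of $C_1^\top,\dots,C_t^\top$. Then $C_tz=AC_{t-1}z$ for $z\in\mathcal K_{t-1}$. Define
\[
\tilde f_t(z)=\begin{cases}f_t(C_tz),&z\in\mathcal K_t,\\ \infty,&\text{otherwise,}\end{cases}
\qquad
\tilde g_t(w)=g_t(C_tw)+\frac{\mu_g}2\big|w-C_t^\top C_tw\big|^2 .
\]
Since $C_tC_t^\top=I$, these costs satisfy Assumption~\ref{ass:cost} with $\mu_f=0$ and the same $\kappa$.

Consider \eqref{eq:problem} with $p=1$ and these costs. A policy $z$ of finite cost gives $x_t=C_tz_t$ and $u_t=C_t\Delta z_t$, which obey the original dynamics and cost no more. Conversely, any inputs $u_t$ give a policy $z_t=\sum_{s\le t}C_s^\top u_s$ of equal cost. The two optimal values therefore agree, and Theorem~\ref{thm:main} applies. \qed

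\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\emph{Proof intuition:} the controller must follow a hidden point that moves in a finite plane. If it starts at the wrong point, it is unlikely ever to catch up. The starting point is spread over the final costs by a recursive linear secret sharing scheme, in the spirit of \cite{Sha}.

\nbf{Step 1: construct the instance.}
Choose a prime $q\in[2N,4N]$, and identify $\R^d$ with the functions on $\mathbb F_q^2$, so that $d=q^2$. Since $p\ge2$, there is $k\in\mathcal I$ with $k\ge2$ and $k-1\notin\mathcal I$. Put $z_t=x_t^k\in\R^d$. Then $x^{k-1}_t=z_{t-1}$, so $f_t$ may depend on $(z_{t-1},z_t)$.

The observations are directions in $\mathbb F_q^2$, of which there are $q+1$. The first is fixed. For $t\ge2$, $\omega_t$ is uniform among the $q$ directions other than $\omega_{t-1}$.

A \emph{labeling} assigns a point $\ell_t\in\mathbb F_q^2$ to every history of length $t$, so that $\ell_t-\ell_{t-1}$ is a multiple of $\omega_t$ for $t\ge2$. Labelings form a vector space over $\mathbb F_q$. We draw one uniformly.

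The cost $f_t$ is infinite unless $z_t$ is a probability vector and, for $t\ge2$, $z_t$ and $z_{t-1}$ give equal mass to every line of direction $\omega_t$. Where finite, $f_t=0$ for $t<N$, and $f_N=2\Lambda(1-z_N(\ell_N))$.

Consider the policy in which $z_t$ is the point mass at $\ell_t$ and the other rows in $\mathcal I$ are zero. It pays no state cost. It has $|x_t|^2\le p$ and $|u_t|\le1+\sqrt p\|A\|$, which proves the bound on $J^*$.

\nbf{Step 2: few samples reveal nothing about $\ell_1$.}
Let $\nu$ have length at most $N-2j$, and let $\mathcal S$ be a set of fewer than $2^j$ complete histories extending $\nu$. We claim that any label at $\nu$ extends to a labeling of its descendants that vanishes on $\mathcal S$.

For $j=0$, use a constant labeling. For $j\ge1$, at most one grandchild of $\nu$ has $2^{j-1}$ or more extensions in $\mathcal S$. If there is one, the two directions leading to it span the plane. We can therefore label its parent so that it and all its descendants may be labeled $0$. Let the remaining children and grandchildren copy the labels of their parents, and apply induction to the remaining grandchildren. This proves the claim.

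The algorithm learns about the labeling only through $f_N$ at complete histories, and each simulator call produces at most one of these. Fix its internal randomness and the randomness of the simulator, neither of which depends on the labeling. A given transcript before the first decision then occurs exactly when a particular set $\mathcal S$ of fewer than $2^{\lfloor(N-1)/2\rfloor}$ complete histories has particular labels.

By the claim, we can add a labeling that vanishes on $\mathcal S$ and has any prescribed value at time $1$. This is a measure-preserving bijection that leaves the transcript unchanged. So $\ell_1$ is uniform given the transcript.

\nbf{Step 3: the controller cannot catch up.}
We may assume that the constraints hold almost surely, since otherwise the cost is infinite for some labeling. Let $r_t$ be the mean of $z_t(\ell_t)$ over all randomness. By Step 2, $r_1=q^{-2}$.

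The line of direction $\omega_t$ through $\ell_{t-1}$ contains $\ell_t$. Hence $z_t(\ell_t)$ is at most the mass that $z_{t-1}$ gives to this line. Given the labeling and everything up to the decision $z_{t-1}$, this line is uniform among $q$ lines that meet only at $\ell_{t-1}$. Therefore $r_t\le r_{t-1}+1/q$, and $r_N\le N/q\le1/2$.

The cost averaged over labelings is at least $2\Lambda(1-r_N)\ge\Lambda$. So some labeling has $J(\A)\ge\Lambda$. \qed

\end{document}
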